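\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\E}{\mathbb{E}}

\title{Sharp Bounds on the Surplus That\\ Loser Privacy Exposes to the Seller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nakamura and Okamoto (2026) show that hiding low losing values makes a second-price auction manipulable. We determine by how much. Consider deterministic protocols with private messages and $n\ge3$ symmetrically distributed values on a grid. Suppose values strictly below the $k$th highest must stay hidden, where $2\le k\le n-1$. Every such protocol lets the seller take the share $(n-k+1)/n$ of expected bidder surplus, less two grid steps, undetectably and without lowering revenue at any profile. When sale is mandatory or values are positive, we construct a protocol that holds such deviations to this share plus one grid step. Under the same condition, we answer their question about other payment rules. An efficient, strategy-proof auction with a fixed tie-breaking order, in which only the winner pays, can be both contextually private and prior-free credible with three bidders, but not with four or more.
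\end{abstract}

How much can a seller take from the winner of an auction designed to keep losing values from her? Nakamura and Okamoto (2026) prove that the amount is not zero. If a deterministic second-price protocol with private messages hides how far losers fall below the price, some undetectable deviation raises revenue at one profile and lowers it at none. Their general argument, however, yields a gain only when a particular bidder has the highest possible value. They obtain a nonvanishing expected gain for one descending protocol. This leaves room for a better protocol in which the conflict is negligible on a fine grid. We show that under symmetric priors the best protocol shields only a fraction $1/n$ of the $n$ bidders' expected surplus, up to the grid error stated below.

An example shows what can be shielded. Three bidders have values in $\{0,\ldots,100\}$. The seller lowers a threshold for bidders 3 and 2, asking them in that order, until one accepts. She then offers that price to bidder 1. At $(80,30,5)$, bidder 1 is offered 30 and reveals only that he accepts. Demanding more from him is risky: if he refuses, bidder 2 can be charged at most 29, because he would have lost a tie. At $(30,80,5)$, by contrast, bidder 2 reveals his value and can be charged 79. One bidder is sheltered, and the others can be made to pay nearly their values.

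Our main result shows that this is essentially the best arrangement, and measures what weaker privacy would buy. Require only that values strictly below the $k$th highest stay hidden, where $2\le k\le n-1$. The case $k=2$ is Nakamura and Okamoto's requirement. Call a deviation \emph{risk-free} if it is undetectable and never lowers revenue. In every protocol meeting the requirement, a single risk-free deviation charges the winner within two grid steps of his value, except for $k-1$ bidders at each value (Proposition~\ref{prop:lower}). A protocol that runs a descending clock for some bidders and an ascending clock for the rest does shelter $k-1$ bidders (Proposition~\ref{prop:upper}).

Under a symmetric prior, the smallest achievable risk-free gain is therefore the share $(n-k+1)/n$ of expected surplus (Theorem~\ref{thm:share}). The error is at most two grid steps if sale is mandatory or values are positive. Otherwise the upper bound has one further term, for prices near zero. Within this range of $k$, each additional rank that may be disclosed protects one more bidder's share.

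We also find a limit to the scope of the conflict. Nakamura and Okamoto ask whether their impossibility extends to efficient, incentive-compatible rules in which low losing values affect payments. It does not. With three bidders, and with mandatory sale or positive values, arbitrarily small adjustments to ascending-clock prices give both full contextual privacy and prior-free credibility. With four or more bidders, no rule in their class has both properties (Theorem~\ref{thm:three}).

The fear that a seller will invent a bid just below the winner's is discussed by Rothkopf, Teisberg, and Kahn (1990). Credibility is due to Akbarpour and Li (2020), and contextual privacy to Haupt and Hitzig (2026), whose ascending-join protocol protects bidders by delaying their questions. Gao and Tang (2026) protect one selected bidder's information in a descending first-price protocol. Our construction also holds bidders back, but its purpose is to limit overcharging. The challenge questions in Section~\ref{sec:other} have the form used by Chew, Wang, and Zheng (2026), and the link between winner privacy and clocks is due to Milgrom and Segal (2020).

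From Nakamura and Okamoto we take the model and the idea of a seller who computes a bidder's answers herself. Their seller answers for a bidder known to have the top value; ours answers for one known to lose. We also adapt the proof of their Proposition~S1, and use their observation that payments can encode losing values. The proof of Theorem~\ref{thm:three} is completed in the appendices.

\section{Protocols, Privacy, and Risk-Free Deviations}

One object is sold to bidders $1,\ldots,n$, where $n\ge3$. Values lie in the grid
\[
V=\{L,L+\Delta,\ldots,U\},\qquad L\ge0,\quad |V|\ge3.
\]
The efficient winner $w(v)$ is the bidder of smallest index among those with the highest value. Put
\[
\ell(v)=\max_{j\ne w(v)}v_j,\qquad s(v)=v_{w(v)}-\ell(v).
\]
The second-price rule sells to $w(v)$ at $\ell(v)$, leaving him the \emph{surplus} $s(v)$. Losers always pay zero.

A \emph{protocol} $P$ is a finite deterministic tree. A nonterminal node sends a private query to one bidder, whose truthful answer is a specified function of his value and selects the next node. A terminal node specifies the outcome. The \emph{transcript} $z^P(v)$ lists all queries and answers at $v$, together with the outcome. A bidder sees only his own queries and answers, in order, and his own outcome. Queries may carry statements by the seller, which he cannot verify. Bidders answer truthfully throughout.

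We discard nodes that no profile reaches. The profiles reaching a node $h$ form a product $S_1(h)\times\cdots\times S_n(h)$. Call $u_i(h)=\max S_i(h)$ bidder $i$'s \emph{ceiling} and $b_i(h)=\min S_i(h)$ his \emph{floor}. Along a path the sets shrink, and each step changes at most one of them.

\subsection{Privacy below a Given Rank}

\begin{definition}[Rank-$k$ privacy]
Let $2\le k\le n-1$. A protocol is \emph{rank-$k$ private} if $z^P(v'_i,v_{-i})=z^P(v)$ whenever at least $k$ opponents of $i$ have values strictly above $\max\{v_i,v'_i\}$.
\end{definition}

Rank-2 privacy is the \emph{lower-tail contextual privacy} of Nakamura and Okamoto. The requirement weakens as $k$ grows. At $k=n-1$ it protects a bidder only when he is strictly last.

\subsection{The Seller's Gain}

A \emph{run} $D$ is any deterministic procedure by which the seller queries bidders adaptively and then sells to at most one of them. Under \emph{mandatory sale}, runs must always sell. A run is \emph{safe} for $P$ if, at every profile, what each bidder sees could arise under $P$ from his own value and some values of his opponents. Write $\Rev(D,v)$ for its revenue.

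A safe run is \emph{risk-free} if $\Rev(D,v)\ge\Rev(P,v)$ for all $v$. The protocol is \emph{prior-free credible} if every risk-free run has equality at every profile. Given a prior on $V^n$, we measure the failure of credibility by
\[
G(P)=\sup_{D\text{ risk-free}}\E\bigl[\Rev(D,v)-\Rev(P,v)\bigr].
\]
Let $G_k^*$ be the infimum of $G(P)$ over rank-$k$ private protocols implementing the second-price rule. A prior is \emph{symmetric} if it is invariant under permutations of the bidders. Values may be correlated.

\section{Privacy Leaves Few Bidders Sheltered}

\begin{theorem}[The exposed share of surplus]\label{thm:share}
For $2\le k\le n-1$ and every symmetric prior,
\[
\frac{n-k+1}{n}\,\E[s]-2\Delta
\;\le\;G_k^*\;\le\;
\frac{n-k+1}{n}\,\E[s]+\Delta+\delta,
\]
where $\delta=0$ if sale is mandatory or $L>0$, and $\delta=U\Pr(\ell(v)\le\Delta)$ otherwise. In either case, for independent uniform values and fixed $n,k,L,U$,
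\[
\lim_{\Delta\to0}G_k^*=\frac{n-k+1}{n}\cdot\frac{U-L}{n+1}.
\]
\end{theorem}

For comparison, the descending protocol in Nakamura and Okamoto's Proposition~2(ii) has limiting gain $(U-L)/(n+1)$. Under their privacy requirement, the best redesign multiplies this by exactly $1-1/n$.

Both bounds come from statements that involve no prior. This section proves the one behind the lower bound.

\begin{proposition}[At most $k-1$ exceptions at each value]\label{prop:lower}
Let $P$ be a rank-$k$ private protocol implementing the second-price rule. There are sets $\Sigma(x)$ of $k-1$ bidders, one for each $x\in V$, and a risk-free run $D^*$ that always sells to $w=w(v)$, such that
\[
\Rev(D^*,v)\ge v_w-2\Delta\qquad\text{whenever }w\notin\Sigma(v_w).
\]
\end{proposition}

\subsection{Ceilings Fall Together}

\begin{lemma}\label{lem:ceil}
Let $h$ be a node of a rank-$k$ private protocol, and let $x\in V$.
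\begin{enumerate}[label=(\roman*)]
\item If at least $k$ opponents of $i$ have ceilings at least $x$, then $S_i(h)$ contains all values below $x$ or none of them.
\item If at least $k$ ceilings are at least $x$, then every ceiling is at least $x-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A value $y$ belongs to $S_i(h)$ exactly when the profile $(y,u_{-i}(h))$ passes through $h$. Under the hypothesis of (i), privacy gives these profiles the same path for all $y<x$. This proves (i). Under the hypothesis of (ii), part (i) applies to any bidder whose ceiling is below $x$. His set contains some value below $x$, so it contains $x-\Delta$.
\end{proof}

\subsection{Answering for a Beaten Bidder}

Say that $j$ is \emph{beaten} at $h$ if $u_j(h)<b_i(h)$ for some $i$. The run $D^*$ follows $P$ until the first node $g$ at which someone is beaten. If there is no such node, it follows $P$ to the end.

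Let $j$ be the beaten bidder of smallest index at $g$. The seller continues $P$ with everyone else, supplying $j$'s answers herself as if his value were $u_j(g)$. Separately, she finishes her conversation with $j$ by continuing $P$ from $g$ as if his opponents' values were $u_{-j}(g)$. She implements the outcome of the first continuation.

\begin{lemma}\label{lem:run}
The run $D^*$ is risk-free and sells to $w(v)$. When it answers for $j$ from node $g$, its revenue is $\max\{\ell(v),u_j(g)\}$.
\end{lemma}

\begin{proof}
The profiles $v^+=(u_j(g),v_{-j})$ and $(v_j,u_{-j}(g))$ both reach $g$, and $j$ loses at every profile reaching $g$. Bidders other than $j$ see what they would see under $P$ at the first profile. Bidder $j$ sees what he would see at the second. The run is therefore safe. Since $j$ loses at both $v$ and $v^+$, the winner is unchanged, and he pays $\ell(v^+)=\max\{\ell(v),u_j(g)\}$.
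\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Call the path of $(L,\ldots,L)$ the \emph{bottom path}. Bidder 1 wins at every profile reaching its terminal node, including those with $v_1=L$. All other ceilings there are thus $L$. For $x>L$, the number of ceilings at least $x$ falls along this path from $n$ to at most one, by at most one per step. Let $h_x$ be the first node at which the number is $k-1$, and let $\Sigma(x)$ consist of these $k-1$ bidders. Choose $\Sigma(L)$ arbitrarily.

Fix $v$ with $x=v_w$ and $w\notin\Sigma(x)$. Revenue is always at least $L$, so assume $x>L+2\Delta$, and put $q=x-\Delta$. Since $u_w(h_x)<x$, the profile $v$ does not reach $h_x$. It leaves the bottom path at an earlier node $h$, where an answer by some bidder $i$ takes it to a child $h^+$.

At least $k$ ceilings at $h$ are at least $x$. By Lemma~\ref{lem:ceil}(ii), all ceilings there are at least $q$. At $h^+$, the $n-1\ge k$ opponents of $i$ retain these ceilings, and $L\notin S_i(h^+)$. Lemma~\ref{lem:ceil}(i) gives
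\[
b_i(h^+)\ge q.
\]
In particular, all ceilings are at least $q$ up to and including $h^+$.

Let $g$ be the first node on the path of $v$ at which someone is beaten, or the terminal node if there is none. Suppose all ceilings at $g$ are at least $q$. If someone is beaten, Lemma~\ref{lem:run} gives revenue at least $q$. Otherwise $g$ is terminal and is reached by the profile of ceilings, so its price is at least $q$.

Suppose instead that some ceiling at $g$ is below $q$. Consider the first node on the path at which this happens. It comes after $h^+$, so the bidder whose ceiling has fallen is beaten by $i$. That node is therefore $g$ itself. The other $n-1\ge k$ ceilings are still at least $q$, so every ceiling is at least $q-\Delta$ by Lemma~\ref{lem:ceil}(ii). Lemma~\ref{lem:run} gives revenue at least $q-\Delta=x-2\Delta$.
\end{proof}

\begin{remark}[The deviation respects privacy]
The run $D^*$ is itself rank-$k$ private. Two profiles that privacy requires to be indistinguishable lead to the same $g$ and $j$. Each continuation then either ignores the protected bidder's value or runs $P$ against weakly higher opponents' values. The lower bound thus holds even if privacy can be enforced on a deviating seller.
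\end{remark}

\section{An Auction That Attains the Bound}

Call bidders $1,\ldots,k-1$ \emph{insiders} and bidders $k,\ldots,n$ \emph{outsiders}. In the protocol $Q_k$, each query names its stage and asks whether the recipient's value is at least a threshold.
\begin{enumerate}[label=\emph{Stage \arabic*.},leftmargin=*]
\item At each threshold $U,U-\Delta,\ldots,L+\Delta$, ask the outsiders in the order $n,\ldots,k$. Stop at the first yes. Let $j^*$ be that outsider and $r$ that threshold. If nobody says yes, put $r=L$.
\item All insiders start active. Raise the threshold $p$ from $\max\{r,L+\Delta\}$ to $U$. At each $p$, take the active insiders in decreasing order of index. If $p>r$ and the insider whose turn it is is the only active one, end the stage. Otherwise ask him; a no makes him inactive. If any insider is active at the end, the active one of smallest index wins and pays $\ell(v)$.
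\item Otherwise, ask the outsiders $k,\ldots,j^*-1$ at threshold $r$, in that order. The first to say yes wins and pays $r$.
\item Otherwise, $j^*$ wins. Ask all other bidders at $r-\Delta,r-2\Delta,\ldots,L+\Delta$ until someone says yes. The price is that threshold, or $L$ if nobody does.
\end{enumerate}

\begin{proposition}[The insiders are sheltered]\label{prop:upper}
The protocol $Q_k$ implements the second-price rule and is rank-$k$ private. If sale is mandatory or $L>0$, every risk-free run satisfies $\Rev(D,v)\le\ell(v)+\Delta$ whenever $w(v)$ is an insider. Otherwise the same holds provided $\ell(v)\ge2\Delta$.
\end{proposition}

\begin{proof}
\emph{Implementation.} Stage 1 finds the highest outsider value $r$. In Stage 2, an insider who refuses $r$ has a value below $r$, and one who refuses $p>r$ has value exactly $p-\Delta$.

If the stage ends early at $p$ with one active insider, his value is at least $p-\Delta\ge r$. Insiders of smaller index refused in earlier rounds and have values below $p-\Delta$. Those of larger index have values at most $p-\Delta$. If the stage completes the round at $U$, the active insiders are exactly those with value $U$. In both cases the chosen insider is $w(v)$, and the answers determine $\ell(v)$.

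No insider remains active only if $r>L$ and all of them refuse $r$. Stage 3 then settles a tie among outsiders at $r$, and Stage 4 finds the price when there is no tie.

\emph{Privacy.} Suppose $k$ opponents of $i$ have values above $y=\max\{v_i,v'_i\}$. One of them is an outsider, so $r>y$. Also $\ell(v)>y$, since $k\ge2$. Every threshold used is at least $\min\{r,\ell(v)\}$, so $i$ says no throughout with either value.

\emph{What safety requires.} All thresholds exceed $L$. Every observation under $Q_k$, and hence under any safe run, has the following properties.
\begin{enumerate}[label=(\alph*)]
\item A buyer pays at most his value.
\item An insider who says no does not buy.
\item An outsider says yes at most once. He buys if he says yes in Stage 3, and does not buy if he says no in Stage 3.
\item An outsider buys only after a yes. He pays his full value only after a yes in Stage 3 at a threshold equal to that value.
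\end{enumerate}
Property (d) uses the order in Stage 1: if $j^*$ wins, all his rivals have values below $r$.

\emph{The revenue bound.} Let $D$ be risk-free, let $w=w(v)$ be an insider, and write $\ell=\ell(v)$. Suppose $\Rev(D,v)>\ell+\Delta$. By (a), the buyer is $w$. He receives a threshold above $\ell+\Delta$, since otherwise the run would be unchanged if his value were $\ell+\Delta$, contrary to (a). Let $T$ be the first such query.

Call an outsider \emph{silent} if he has not said yes before $T$. Any other outsider said yes outside Stage 3, because $w$ buys at $v$. By (c) and (d), he cannot buy at his full value in any continuation from $T$.

Consider the profiles obtained from $v$ by lowering $v_w$ to $\ell+\Delta$ and weakly lowering the silent outsiders' values. At each of them $w$ has the unique highest value, the run is unchanged up to $T$, and $w$ says no at $T$. By (b), he does not buy. Let $v'$ be the profile of this kind with every silent outsider at $L$, and put $\ell'=\ell(v')\le\ell$.

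\emph{Case 1: $D$ sells at $v'$.} The buyer $i\ne w$ pays at least $\ell'$ and at most $v'_i\le\ell'$, so he pays his full value. A silent outsider has value $L$ and never says yes, so he cannot buy. The other outsiders were excluded above. Hence $i$ is an insider, and by (b) he said yes to every query. Raise his value to $\ell'+\Delta$. The run is unchanged and earns $\ell'$, whereas the second price is now $\ell'+\Delta$. This is a contradiction.

\emph{Case 2: $D$ does not sell at $v'$.} Then sale is not mandatory and $\ell'=L=0$, so we may assume $\ell\ge2\Delta$. All opponents of $w$ have value zero at $v'$. An opponent $j$ with $v_j=\ell$ is therefore a silent outsider. Form $v^1$ and $v^2$ from $v'$ by giving $j$ the values $\Delta$ and $2\Delta$. Both are profiles of the kind above, so at each of them the second price can be collected only by selling to $j$ at his full value.

At $v^2$, by (c) and (d), $j$'s first yes answers a Stage 3 query at $2\Delta$. The run at $v^1$ reaches the same query. There $j$ says no and, by (c), does not buy. This is again a contradiction.
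\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Surplus is positive only when the highest value is unique. By symmetry, $\E[s\,\mathbf 1\{w=i,\ v_i=x\}]$ is therefore the same for every $i$. For any sets $\Sigma(x)$ of $k-1$ bidders, summing over $x$ and $i\notin\Sigma(x)$ gives
\begin{equation}\label{eq:share}
\E\bigl[s\,\mathbf 1\{w\notin\Sigma(v_w)\}\bigr]=\frac{n-k+1}{n}\,\E[s].
\end{equation}
By Proposition~\ref{prop:lower}, the gain from $D^*$ is at least $s\,\mathbf 1\{w\notin\Sigma(v_w)\}-2\Delta$ at every profile. This proves the lower bound.

For $Q_k$, property (a) bounds the gain by $s(v)$ everywhere. When $w(v)$ is an insider, Proposition~\ref{prop:upper} bounds it by $\Delta$, apart from profiles that contribute at most $\delta$. Applying \eqref{eq:share} with every $\Sigma(x)$ equal to the set of insiders proves the upper bound.

For independent uniform values, $\delta\to0$. Moreover, $\E[s]$ converges to the expected gap between the two highest of $n$ uniform draws from $[L,U]$, which is $(U-L)/(n+1)$.
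\end{proof}

\section{Can Other Payment Rules Escape the Conflict?}\label{sec:other}

Call a rule \emph{admissible} if it sells to $w(v)$, charges losers nothing, and is dominant-strategy incentive compatible and ex post individually rational. A protocol is \emph{contextually private} if two profiles that differ in one bidder's value and have the same outcome always have the same transcript.

Nakamura and Okamoto's Theorem~S1 concerns admissible rules on at least four values whose outcome is unchanged when a loser's value varies strictly below $\ell(v)$. For those rules, prior-free credibility is incompatible with contextual privacy, even if privacy is required only for such variations. One such rule charges the \emph{clinching price} $R(v)$, the smallest value with which $w(v)$ would still win. They leave open whether the invariance assumption can be dropped.

\begin{theorem}[Three bidders are the exception]\label{thm:three}
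Suppose sale is mandatory or $L>0$.
\begin{enumerate}[label=(\roman*)]
\item If $n=3$, then for every $\varepsilon>0$ some admissible rule charging the winner within $\varepsilon$ of $R(v)$ has a contextually private and prior-free credible protocol.
\item If $n\ge4$, no admissible rule has a contextually private and prior-free credible protocol.
\end{enumerate}
\end{theorem}

Part (i) shows that the assumption cannot be dropped, and that an arbitrarily small change in payments overturns the impossibility. The construction meets the privacy criterion by making the payment depend on everything the seller learns. It does not keep low values from her. The difficulty is to stop her from reporting whichever history gives the highest payment.

\paragraph{The protocol $C$.} A \emph{bid} is a pair $(p,j)$ of a value and a bidder. It beats $(p',j')$ if $p>p'$, or if $p=p'$ and $j<j'$. The standing bid is initially $(L,1)$. A \emph{challenge} to $j$ asks whether $v_j\ge p$, for the least $p$ such that $(p,j)$ beats the standing bid. A yes makes $(p,j)$ the standing bid, and a no eliminates $j$. A bidder can be challenged if he is not eliminated, does not hold the standing bid, and such a $p\in V$ exists. When nobody can be challenged, the holder wins.

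With three bidders, the order needs to be specified only until the first no. Along the all-yes path, which we call the \emph{spine}, the bids are $(p,3),(p,2),(p,1)$ for each $p=L+\Delta,\ldots,U-2\Delta$, followed by
\begin{equation}\label{eq:end}
(U-\Delta,2),\qquad(U,3),\qquad(U,1).
\end{equation}
Each query states the whole history and so identifies its node.

\paragraph{The payments.} Order the query nodes depth first: a node comes first, then its no branch, then its yes branch. Choose $0<\eta<\min\{\varepsilon,\Delta\}/4$, and numbers $\phi(h)\in(0,\eta/2)$ that strictly increase in this order. A node $h$ with bid $(p,j)$ carries the \emph{offer}
\begin{equation}\label{eq:offer}
\pi(h)=
\begin{cases}
p-j\eta-\phi(h)&\text{if }p<U,\\
U-j\eta+\phi(h)&\text{if }p=U.
\end{cases}
\end{equation}
The winner pays the offer at his last query, or $L$ if he had none.

Because the sign in \eqref{eq:offer} changes at the top, a false history that raises a bidder's payment at $U$ lowers his payment below $U$. The order \eqref{eq:end} keeps the seller from learning, at no cost, which case applies. Appendix~\ref{app:three} verifies this, and Appendix~\ref{app:four} proves part (ii).

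\section{Conclusion}

With symmetric bidders and a fine grid, the conflict between loser privacy and credibility involves most of the bidders' surplus. A second-price protocol that hides all values below the price can shelter about one bidder's share, and each further rank of disclosure, up to $k=n-1$, shelters one more.

Two questions remain. Our lower bound also applies to a seller willing to lose revenue at some profiles, but our matching upper bound covers only risk-free deviations. In addition, Theorem~\ref{thm:three}(ii) uses full contextual privacy. We have not determined whether, with four or more bidders and at least four values, general payments can reconcile credibility with contextual privacy required only strictly below $\ell(v)$.

\appendix

\section{Proof of Theorem~\ref{thm:three}(i)}\label{app:three}

An offer with threshold $p$ lies in $(p-\Delta,p)$ and within $\varepsilon$ of $p$. A better bid always carries a higher offer, distinct nodes carry distinct offers, and every offer exceeds $L$. We treat $L$ as the offer for the initial bid $(L,1)$.

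\paragraph{Admissibility.} For a bidder $j$ who is eliminated or cannot beat the final standing bid, $(v_j,j)$ is worse than that bid. Its holder is therefore $w(v)$. Let the bid be $(p,w(v))$. Every value of his at or above $p$ gives the same path. Every lower value fails to beat the preceding standing bid. Thus $p=R(v)$, and his payment is the same for all winning reports and lies in $(R(v)-\Delta,R(v)]$. The rule is admissible.

\paragraph{Privacy.} The payment identifies the last node at which anyone said yes, or shows that there was none. All later answers are no. The outcome therefore determines the transcript.

\paragraph{Credibility.} Let $D$ be risk-free. It always sells, either by assumption or because its revenue is at least $L>0$. By safety, each bidder receives exactly his own queries along some path of $C$. In particular, his thresholds increase, a no ends his queries and excludes him, and a buyer pays his last offer.

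\emph{Step 1: at every profile, $D$ sells to $w=w(v)$, and his last bid is $(R(v),w)$.} To earn the prescribed revenue, the buyer's last bid must be at least as good as $(R(v),w)$. No other bidder can accept such a bid, so the buyer is $w$ and his last threshold is at least $R(v)$. Suppose he receives a threshold above $R(v)$. With value $R(v)$ he would refuse the first such query while remaining the efficient winner. This contradicts what was just shown.

\emph{Step 2: $D$ follows $C$.} Suppose $D$ has followed $C$ to a nonterminal node $h$. It cannot stop, since the efficient winner is not yet determined. Suppose its next query is a node $h'\ne h$, sent to bidder $j$. Then $j$ has not been eliminated. Nor does he hold the standing bid: at the profile of floors the holder's clinching price is his current bid, so a further query would violate Step 1.

Call a node a \emph{candidate} if it is a query to $j$ and the earlier queries to $j$ on its path are exactly those he has received. By safety, $h'$ is a candidate. No candidate lies below another. Of two candidates, therefore, the whole subtree of one precedes that of the other in the depth-first order.

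After bidder 2 accepts $(U-\Delta,2)$ on the spine, he has two candidates, both with bid $(U,2)$. Node $B$ follows bidder 3's refusal of $U$ and bidder 1's acceptance of $U-\Delta$. Node $A$, which is later in the order, follows bidder 3's acceptance of $U$ and bidder 1's refusal of $U$. A yes at $A$ obliges the seller to sell to bidder 2.

We have $h'\ne A$. Otherwise, as bidder 2 is not the holder, $h$ is $B$ or the last query on the spine. Both are consistent with $v_1=v_2=U$, and selling to bidder 2 would then violate Step 1.

The subtree of $h$ contains a candidate $h''\ne h'$. If $j$ is the recipient at $h$, take $h''=h$. Otherwise three bidders remain, $h$ is on the spine, and a no at $h$ leads directly to a query to $j$. If $h$ is the last query on the spine, that node is $A\ne h'$. If it is not, $j$ is also queried later on the spine, which gives a second candidate, and one of the two differs from $h'$. There are three cases.

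\emph{Case 1: $h'$ precedes $h''$.} Give $j$ the value $U$ and the others their floors at $h''$. If the threshold at $h''$ is below $U$, also raise the holder $i$ at $h''$ to $U$ when $i>j$, or to $U-\Delta$ when $i<j$. This profile passes through $h''$, and $j$ wins with clinching price $U$. Under $C$ he pays an offer for $(U,j)$ in the subtree of $h''$. By Step 1, under $D$ he pays such an offer in the subtree of $h'$. The latter is smaller by \eqref{eq:offer}, a contradiction.

\emph{Case 2: $h''$ precedes $h'$ and has a threshold below $U$.} Give $j$ the value $U$ and the others their floors at $h''$. Under $C$ he pays $\pi(h'')$. Under $D$ he pays an offer for the same bid in the subtree of $h'$. Again this is smaller by \eqref{eq:offer}.

\emph{Case 3: $h''$ precedes $h'$ and has threshold $U$.} A node on the spine comes after every node outside its subtree, so $h''$ is off the spine. The first query after leaving the spine has a threshold below $U$ unless it is $A$. Each later query goes to the previous holder, one step above his last bid. Hence $j$ last accepted $U-\Delta$. Had he done so off the spine, he would have only one candidate, reached by a yes from his sole rival. So he did so on the spine, and his candidates are $B$ and $A$. Then $h'=A$, which was excluded.

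Thus $D$ follows $C$ to a terminal node. By Step 1, it sells to the holder without querying him again, and so earns exactly the prescribed revenue. \qed

\section{Proof of Theorem~\ref{thm:three}(ii)}\label{app:four}

Suppose a contextually private, prior-free credible protocol implements an admissible rule. Call a query to $j$ at $h$ \emph{informative} if it splits $S_j(h)$. The seller can hold back uninformative queries, compute their answers, and deliver them just before the recipient's next informative query or the end. No bidder can notice this. All deviations below sell the object.

\emph{Step 1: if bidder $a$ wins at two terminal nodes $z,z'$ below $h$, and $S_a(z)=S_a(z')=S_a(h)$, then he pays the same at both.} This is a form of the pay-as-bid principle of Akbarpour and Li (2020). Suppose he pays more at $z'$. From $h$ on, the seller holds back his uninformative queries. If she reaches $z$, she sends those on the path to $z'$ instead and charges the payment at $z'$. This is risk-free and profitable.

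\emph{Step 2: an informative query to $j$ has exactly two answers, which separate his values that win against the opponents' floors from those that lose.} Let $b$ be the profile of floors, and call $w(b)$ the \emph{leader}. By incentive compatibility, the values in $S_j(h)$ that win against $b_{-j}$ all give one outcome. By privacy, they give one answer. In particular, a leader never receives an informative query.

Now let $y\in S_j(h)$ lose against $b_{-j}$. The leader at $h$ remains the leader along the rest of the path of $(y,b_{-j})$, so he wins and his set never changes. By Step 1, his payment does not depend on $y$. Privacy then makes all these values give one answer.

It follows that a bidder with value $U$ always has a set of the form $\{y\in V:y\ge b_j\}$. Also, a bidder who gives the losing answer loses and receives no further informative query. Say that a query \emph{isolates} a bidder if his answer reduces his set to $\{U\}$.

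\emph{Step 3: suppose two profiles with $v_1=U$ pass through a query $f$ to another bidder, and on each path bidder 1's first informative query after $f$ isolates him. Then he pays the same at both.} Let these queries be $e$ and $e'$, and suppose the payments are $t<t'$. By Step 1, he pays $t$ whenever he is isolated at $e$, and $t'$ whenever he is isolated at $e'$.

The seller holds back his uninformative queries after $f$. If she reaches $e$, she instead sends his queries on the path from $f$ through $e'$. By Step 2, both $e$ and $e'$ split $S_1(f)$ into $\{U\}$ and the rest, and none of his later queries is informative. She can therefore finish the execution after $e$ with the other bidders, and an execution after $e'$ with bidder 1. If $v_1=U$, he wins in both and she charges $t'$. Otherwise he loses in both and she implements the prescribed outcome. This is risk-free and profitable, a contradiction.

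\emph{Step 4: the contradiction.} Whenever bidder 1 and an opponent both have value $U$, efficiency requires that bidder 1 eventually be isolated. He is never the first bidder isolated, because until someone is, his value $U-\Delta$ wins against the floors. Once another bidder is isolated, bidder 1's next informative query isolates him, by Step 2.

Let $v=(U,\ldots,U)$. Let $f$ be the first query on its path that isolates someone, say $l\ne1$. Lower $l$'s value to $U-\Delta$ to obtain $v'$, whose path separates from that of $v$ at $f$. Let $f'$ be the first query on the path of $v'$ that isolates someone, say $l'\notin\{1,l\}$. Lower the value of $l'$ to $U-\Delta$ to obtain $v''$, whose path separates from that of $v'$ at $f'$.

Since $n\ge4$, bidder 1 has an opponent with value $U$ at all three profiles, and he wins at each. Writing $t_1$ for his payment, privacy requires
\[
t_1(v)\ne t_1(v')\qquad\text{and}\qquad t_1(v')\ne t_1(v'').
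\]
If he receives no informative query between $f$ and $f'$, Step 3 applied at $f$ gives $t_1(v)=t_1(v')$.

Suppose he does receive one. At $f$, bidder $l$'s value $U-\Delta$ loses against the floors, so some bidder already has floor $U-\Delta$. Either that bidder is 1, or the informative query removes all of bidder 1's values below $U-\Delta$. In both cases $S_1(f')=\{U-\Delta,U\}$, and any later informative query to him isolates him. Step 3 applied at $f'$ gives $t_1(v')=t_1(v'')$. Either way, privacy fails. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Akbarpour, Mohammad, and Shengwu Li. 2020. ``Credible Auctions: A Trilemma.'' \emph{Econometrica} 88 (2): 425--467.
\item Chew, Soo Hong, Wenqian Wang, and Zhiwen Zheng. 2026. ``Contextually Private Mechanisms: Comment.'' arXiv:2612.10351.
\item Gao, Eric, and Eric Tang. 2026. ``Private From Whom? A Privacy Frontier for Auctions.'' arXiv:2511.10349.
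\item Haupt, Andreas, and Zo\"e Hitzig. 2026. ``Contextually Private Mechanisms.'' arXiv:2112.10812.
\item Milgrom, Paul, and Ilya Segal. 2020. ``Clock Auctions and Radio Spectrum Reallocation.'' \emph{Journal of Political Economy} 128 (1): 1--31.
\item Nakamura, Yuta, and Noriaki Okamoto. 2026. ``Protecting Losers Undermines Auction Credibility.'' arXiv:2610.12204.
\item Rothkopf, Michael H., Thomas J. Teisberg, and Edward P. Kahn. 1990. ``Why Are Vickrey Auctions Rare?'' \emph{Journal of Political Economy} 98 (1): 94--109.
\end{list}

\end{document}
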